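# Sharp Scaling Laws for Multi-Operator Learning of the Wave Equation: Width, Depth and Parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weihs, Sun, Zhang and Schaeffer introduced the MNO and MONet architectures and proved a worst-case scaling law for MNO. We determine how far such laws can be improved for the wave equation $v_{tt}=g(\alpha(t))^2v_{xx}$ with Lipschitz parameter $\alpha$ and Lipschitz initial data. For every positive non-affine $g\in C^2$, the best uniform error of an MNO with $N$ parameters, whose parameter networks have width $r\le N^\theta$, has exact order
$$(\log N)^{-1/2}\,(r+\log N)^{-5/2}.$$
Here $\theta>0$ is an absolute constant. The best error of MONet has exact order $(\log N)^{-3}$. The lower bounds place no restriction on weights or sensors, and hold for every locally bounded measurable activation. In contrast, MONet converges algebraically when $g$ is affine, and one more hidden layer gives algebraic convergence for every $g$. We also prove a logarithmic lower bound in mean square for Gaussian parameters.

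## 1 Introduction

Multiple operator learning seeks one model for a whole family
$$G:W\to\{G[\alpha]:U\to V\}_{\alpha\in W},$$
such as the solution operators of a PDE with coefficient $\alpha$. Weihs, Sun, Zhang and Schaeffer [1] proposed two architectures for this task. Both are sums of products of a *parameter network* in $\alpha$, a *branch network* in $u$, and a *trunk network* in the evaluation point. These networks are shallow in MONet and deep in MNO.

Both architectures are universal. For Lipschitz maps, [1] gives MNO the rate $(\log\log N/\log\log\log N)^{-1/d_W}$, stated for subnetworks of width $O(1)$. Weihs and Schaeffer [2] improved the rate to $(\log N/\log\log N)^{-1/\max\{d_W,d_U\}}$. Here $d_W,d_U$ are the dimensions of the domains of $\alpha$ and $u$. No rate for MONet is given in [1]. We consider three questions.

- **Q.1** How much can these rates improve when $G$ is the solution map of a simple linear PDE?
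- **Q.2** Can many narrow parameter networks replace a few wide ones, and at what cost?
- **Q.3** Are the two architectures equally efficient?

We answer them for the parametric wave equation, one of the benchmarks of [1]. We allow the speed $c$ to be any positive $C^2$ function of the parameter:
$$v_{tt}=c(t)^2v_{xx},\qquad c=g\circ\alpha,\qquad v(0,\cdot)=u,\qquad v_t(0,\cdot)=0.\tag{1}$$
In [1] the network receives the speed itself, which for positive speeds is the case of affine $g$. Receiving the stiffness $c^2$, the slowness $1/c$, or $\log c$ corresponds to non-affine $g$.

### 1.1 Key Contributions

1. We prove a **sharp two-parameter scaling law** for MNO. The upper and lower bounds agree up to constant factors, uniformly in size and width (Theorem 3.4).
2. We find the **critical width**. For non-affine $g$, accuracy $\varepsilon$ is attainable at polynomial size exactly when the parameter networks have width of order at least $\varepsilon^{-2/5}(\log\varepsilon^{-1})^{-1/5}$ (Remark 3.5).
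3. We prove a **dichotomy for MONet**. Its rate is algebraic if $g$ is affine and exactly $(\log N)^{-3}$ otherwise (Theorem 3.6). The two architectures of [1] are therefore exponentially separated by a linear PDE.

| Parameter networks | $g$ non-affine | $g$ affine |
|---|---|---|
| One hidden ReLU layer (MONet) | $\Theta(\varepsilon^{-1/3})$ | $O(\log\varepsilon^{-1})$ |
| Any depth, width $\varepsilon^{-\beta}$, $0\le\beta\le1/3$ | $\Theta(\varepsilon^{-1/3})$ | $O(\log\varepsilon^{-1})$ |
| Any depth, width $\varepsilon^{-\beta}$, $1/3\le\beta<2/5$ | $\Theta(\varepsilon^{-(2-5\beta)})$ | $O(\log\varepsilon^{-1})$ |
| Any depth, width $\varepsilon^{-\beta}$, $\beta\ge2/5$ | $O(\log\varepsilon^{-1})$ | $O(\log\varepsilon^{-1})$ |

*Table 1: The logarithm of the number of parameters needed for uniform accuracy $\varepsilon$.*

### 1.2 Additional Contributions

1. We show that the obstruction persists **in mean square**, for Gaussian $\alpha$ and one fixed initial condition (Theorem 3.8).
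2. We prove a lower bound for approximating $\exp(i\sum_b\varphi_b(z_b))$ by sums of **arbitrary functions of a constant fraction of the directions** (Theorem 3.9). This is the tool behind our other lower bounds.

### 1.3 Related works

**Lower Bounds in Operator Learning.** Lanthaler and Stuart [3] constructed operators that require exponentially many parameters. The extension to multiple operators in [2] also uses a constructed map, and does not separate the architectures considered there. Yu et al. [4] separate deep from shallow operator networks for a constructed operator. For concrete PDEs, algebraic lower bounds appear in [5, 6]. We know of no earlier sharp law relating width and size for a PDE solution map.

**Depth Separation.** Exponential separations between one and two hidden layers go back to Eldan and Shamir [7] and Daniely [8]. Venturi et al. [9] treat oscillatory product functions under heavy-tailed measures. Recent work covers compact support with unrestricted weights [10], Gaussian measure [11], and arbitrary ridge profiles on cubes [12]. Thus the phenomenon in the case $r=1$ of Theorem 3.9 is known. Our scaling law needs two further features: each term may depend on linearly many directions, and the exponent must be correct for weak oscillations.

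**Techniques.** The rank estimate in Section 4.1 adapts the partial derivative method of Nisan and Wigderson [13]. The upper bounds use Maurey–Barron sampling [14] and running maxima as in Hanin and Sellke [15]. Grouping the first two Taylor terms of a phase, so that the weight is $1+O(\lambda^2)$, is a device from randomized quantum simulation [16].

Section 2 recalls two facts about (1). Section 3 states the results, Section 4 proves them, and Section 5 lists open questions.

## 2 Background

Let $t\in[0,1]$ and $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$. For a positive Lipschitz speed $c$, set
$$\rho=\frac{c'}{2c},\qquad A(t)=\sqrt{c(0)/c(t)}.$$
If $u=\cos kx$ or $u=\sin kx$, the solution of (1) is $y_k(t)u(x)$, where $y_k''+k^2c^2y_k=0$, $y_k(0)=1$ and $y_k'(0)=0$. The following expansion is the classical Bremmer series [17].

**Lemma 2.1 (Reflection Series).** *Let $\Delta_m(t)=\{0<s_1<\dots<s_m<t\}$ and $\chi_{\mathbf s}(s)=(-1)^{\#\{j:\,s_j>s\}}$. For $k\ge1$,*
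$$y_k(t)=A(t)\operatorname{Re}\sum_{m\ge0}\int_{\Delta_m(t)}\rho(s_1)\cdots\rho(s_m)\exp\Big(ik\int_0^t\chi_{\mathbf s}\,c\Big)\,d\mathbf s.\tag{2}$$
*The term $m=0$ contributes $A(t)\cos(k\int_0^tc)$.*

*Proof.* The function $\zeta=A^{-1}(y_k-iy_k'/(kc))$ satisfies $\zeta'=ikc\zeta+\rho\bar\zeta$ and $\zeta(0)=1$. Hence
$$\zeta(t)=e^{ik\int_0^tc}+\int_0^te^{ik\int_s^tc}\rho(s)\overline{\zeta(s)}\,ds.$$
Iteration gives (2). The $m$-th integral is bounded by $\|\rho\|_\infty^m/m!$. ∎

**Lemma 2.2 (Stability).** *Let $v,\tilde v$ solve (1) with speeds $c,\tilde c$ and 1-Lipschitz data $u,\tilde u$. Then $v$ is $C$-Lipschitz in $(t,x)$, and*
$$\|v-\tilde v\|_\infty\le C(\|u-\tilde u\|_\infty+\|c-\tilde c\|_\infty).$$
*Here $C$ depends only on upper, lower and Lipschitz bounds for the speeds.*

*Proof.* Consider the system $v_t=w_x$, $w_t=c^2v_x+f$, with $v(0)=u$ and $w(0)=0$. The variables $p_\pm=v\pm w/c$ satisfy
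$$(\partial_t\mp c\,\partial_x)p_\pm=\rho\,(p_\mp-p_\pm)\pm f/c.$$
Grönwall's inequality along characteristics gives $\|v\|_\infty+\|w\|_\infty\le C(\|u\|_\infty+\|f\|_\infty)$.

For trigonometric polynomial data, apply this to $(v_x,w_x)=(v_x,v_t)$ with $f=0$. Then apply it to the difference of the two solutions, with $f=(c^2-\tilde c^2)\tilde v_x$. General data follow by taking limits of Fejér means. ∎

## 3 Main results

### 3.1 Notation, Assumptions and Setting

Constants $C,C_1,C_2,\dots$ depend only on $g$, and also on $\nu$ in Theorem 3.8. The constant $C$ may change between occurrences. We write $\mathrm{poly}(X)$ for a quantity bounded by $CX^{D}$ with an absolute exponent $D$.

#### 3.1.1 Assumptions

- **S.1** $W$ consists of the 1-Lipschitz functions $[0,1]\to[-1,1]$, and $U$ of the 1-Lipschitz functions $\mathbb T\to[-1,1]$. The output domain is $\Omega_V=[0,1]\times[0,2\pi]$.
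- **A.1** The activation $\sigma$ is Borel measurable and locally bounded.
- **O.1** $g\in C^2([-1,1])$ is positive, and $G[\alpha][u]=v$ is the solution of (1).

These hold throughout. By Lemma 2.2, $G$ satisfies on $W\times U$ the Lipschitz conditions of [1] in their $L^\infty$ form. The next two assumptions are used only in Theorem 3.8.

- **O.2** $g\in C^2(\mathbb R)$ is positive and non-affine, and $g'/g$ is bounded.
- **M.1** $\nu$ is a centered Gaussian measure on $C^1([0,1])$. For some integer $d\ge2$, every $\phi\in C_c^\infty(0,1)$ lies in its Cameron–Martin space, with norm at most $C\|\phi^{(d)}\|_{L^2}$.

For example, one may take $g=\exp$ and a Matérn process of smoothness $d-1/2$.

#### 3.1.2 Multiple Operator Network Architectures

The vectors $\boldsymbol\alpha$ and $\mathbf u$ list the values of $\alpha$ and $u$ at finitely many freely chosen sensors. The *size* of a model is its number of nonzero weights and biases. Its *error* is its uniform distance to $G$ on $W\times U\times\Omega_V$.

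**Definition 3.1 (MNO [1]).** An MNO is a map
$$\sum_p l_p(\boldsymbol\alpha)\sum_j\mathsf b_{pj}(\mathbf u)\,\tau_{pj}(t,x)$$
whose factors are feedforward ReLU networks. It has *parameter width* $r$ if every hidden layer of every $l_p$ has at most $r$ neurons. Let $E(N,r)$ be the infimum of the error over such maps of size at most $N$.

**Definition 3.2 (MONet [1]).** A MONet is a map
$$\sum_p\tau_p(t,x)\sum_j\mathsf b_{pj}(\mathbf u)\,L_{pj}(\boldsymbol\alpha),$$
where $\tau_p$ and $\mathsf b_{pj}$ are single $\sigma$-neurons, and $L_{pj}$ is a $\sigma$-network with one hidden layer. Let $E_\sigma(N)$ be the infimum of the error over such maps of size at most $N$.

Our lower bounds hold for a larger class.

**Definition 3.3 (Index Models).** An *$r$-index function* is a composition $\psi\circ\Lambda$, where $\Lambda$ is a continuous linear map into $\mathbb R^r$ and $\psi$ is Borel. A *$(P,r)$-model* is a map
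$$\mathcal N[\alpha][u](t,x)=\sum_{p=1}^Pl_p(\alpha)\,\Psi_p(u,t,x),$$
where the $l_p$ are real $r$-index functions on $C([0,1])$ that are bounded on $W$, and the $\Psi_p$ are arbitrary.

An MNO of size at most $N$ and parameter width $r$ is an $(N,r)$-model. Only the first hidden layers need to be narrow for this. A MONet of size at most $N$ is an $(N,1)$-model, with one term for each neuron in $\alpha$.

### 3.2 Main results

#### 3.2.1 Scaling Laws

**Theorem 3.4 (Sharp Scaling Law for MNO).** *There is an absolute constant $\theta>0$ such that, if $g$ is not affine, then for all $N\ge2$ and $1\le r\le N^\theta$,*
$$\frac{C^{-1}}{(\log N)^{1/2}(r+\log N)^{5/2}}\le E(N,r)\le\frac{C}{(\log N)^{1/2}(r+\log N)^{5/2}}.$$
*The lower bound holds for every $r\ge1$ and for the error of every $(N,r)$-model.*

**Remark 3.5 (Balancing width and size).** Increasing the width from $1$ to $\log N$ improves the error by at most a constant factor. Beyond that point, doubling the width is worth as much, in the formula above, as raising the size to the 32nd power.

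Substituting $r\asymp\varepsilon^{-\beta}$ gives the non-affine MNO entries of Table 1. Substituting $N\asymp\varepsilon^{-D}$, for fixed $D\ge1/\theta$, shows that the least sufficient width has order $\varepsilon^{-2/5}(\log\varepsilon^{-1})^{-1/5}$.

**Theorem 3.6 (Dichotomy for MONet).** *Let $N\ge2$.*

1. *If $g$ is not affine, then $E_\sigma(N)\ge C^{-1}(\log N)^{-3}$ for every $\sigma$, and $E_{\mathrm{ReLU}}(N)\le C(\log N)^{-3}$.*
2. *If $g$ is affine, then $E_{\mathrm{ReLU}}(N)+E(N,1)\le CN^{-\theta}$.*

**Remark 3.7 (One more hidden layer).** If the $L_{pj}$ may have two hidden ReLU layers, the rate is algebraic for every $g$. To see this, write $g=g_0\circ\phi$, with $g_0$ positive and affine and $\phi:[-1,1]\to[-1,1]$ Lipschitz. Replacing $\phi$ by its piecewise linear interpolant $\tilde\phi$ with $K$ equal pieces costs $C/K$, by Lemma 2.2. One hidden layer evaluates $\tilde\phi$ at every sensor. Now apply part 2 to $g_0$ and the parameter $\tilde\phi\circ\alpha$. This is allowed because the proof of part 2 uses the Lipschitz bound on the parameter only through its constants.

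#### 3.2.2 Lower Bounds in $L^2$

Universal approximation in $L^2$ is also established in [1]. The next result limits its speed.

**Theorem 3.8 (Gaussian Parameters).** *Assume O.2 and M.1. Let $u\in U$, $P\ge2$ and $r\ge1$. Every $(P,r)$-model with $l_p\in L^2(\nu)$ and $\Psi_p(u,\cdot)\in L^2(\Omega_V)$ satisfies*
$$\int\|G[\alpha][u]-\mathcal N[\alpha][u]\|^2_{L^2(\Omega_V)}\,d\nu(\alpha)\ge C^{-1}\sum_{k\ge K}|\hat u(k)|^2,$$
*where $K=C(\log P)^{1/2}(r+\log P)^{2d-1/2}$.*

For the single initial condition $u=|\sin x|$, every ReLU MONet of size $N$ therefore has root mean square error at least $C^{-1}(\log N)^{-3d}$.

All our lower bounds rest on the following finite-dimensional statement.

**Theorem 3.9 (Product Phases).** *There is an absolute constant $\kappa>0$ with the following property. Let $\mu$ be the uniform probability measure on $[-1,1]$ or the standard Gaussian measure. Let $\varphi_1,\dots,\varphi_n$ be real Borel functions that are $C^2$ on $[-1,1]$ and satisfy $0<\lambda\le|\varphi_b''|\le1$ there. Set $F(z)=\exp(i\sum_b\varphi_b(z_b))$.*

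*If $r\le\kappa n$ and $R$ is a sum of $P$ complex $r$-index functions in $L^2(\mu^n)$, then*
$$\|F-R\|^2_{L^2(\mu^n)}\ge1-(P+2)\,e^{-\kappa\lambda^2n}.$$

## 4 Proofs

### 4.1 Proof of Theorem 3.9

We construct a contraction from $L^2(\mu^n)$ to a family of matrices. It preserves the norm of $F$, sends $F$ to multiples of identity matrices, and sends $r$-index functions to matrices of small rank.

**Step 1: one coordinate.** Omit the index $b$. Fix a probability density $w\in C_c^\infty(-1,1)$, and set
$$f=e^{i\varphi},\qquad\xi=\int\varphi'w,\qquad\mathcal D=\partial_z-i\xi.$$
For smooth $H$ and $j=0,1,2$, integration by parts gives
$$L_j(H):=\int(\mathcal D^jH)\,\bar fw\,dz=\int H\bar f\,\big(i(\varphi'-\xi)-\partial_z\big)^jw\,dz.$$
On $[-1,1]$ we have $|\varphi'-\xi|\le2$ and $|\varphi''|\le1$, and $\mu$ has density at least $1/5$. The last expression therefore defines $L_j$ on $L^2(\mu)$, and there is an absolute $q>0$ with
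$$q\,(|L_0H|^2+2|L_1H|^2+|L_2H|^2)\le\tfrac12\|H\|^2.$$

We have $L_0f=1$, $L_1f=0$ and $L_2f=\int(i\varphi''-(\varphi'-\xi)^2)w$. Since $\varphi''$ has constant sign, $|L_2f|\ge\lambda$. Put $\vartheta=\lambda/L_2f$, so that $|\vartheta|\le1$, and define
$$T^{jj'}=\sqrt q\,\vartheta^jL_{j+j'},\qquad j,j'\in\{0,1\}.$$
Then $T^{00}f=\sqrt q$, $T^{11}f=\sqrt q\,\lambda$ and $T^{01}f=T^{10}f=0$.

These four functionals capture only part of the norm of $f$, so we add a fifth. The form
$$[H,H']=\langle H,H'\rangle-\sum_{j,j'}T^{jj'}H\;\overline{T^{jj'}H'}$$
is an inner product. Let $\Gamma H=[H,f]/[f,f]^{1/2}$. By Cauchy–Schwarz, $|\Gamma H|^2\le[H,H]$, with equality at $H=f$. Thus
$$V_b=(\Gamma,T^{00},T^{01},T^{10},T^{11}):L^2(\mu)\to\mathbb C^5$$
is a contraction, and $|\Gamma f|^2=1-q-q\lambda^2$.

**Step 2: all coordinates.** The Hilbert tensor product $V=\bigotimes_bV_b$ is a contraction on $L^2(\mu^n)$. Index its coordinates by triples $(J,S,S')$ with $S,S'\subseteq J\subseteq\{1,\dots,n\}$. This coordinate applies $\Gamma$ in each variable $b\notin J$, and $T^{\mathbf 1_S(b)\mathbf 1_{S'}(b)}$ in each variable $b\in J$.

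Let $M_{J,m}(H)$ be the matrix of the coordinates of $VH$ with $|S|=|S'|=m$. In Frobenius norm,
$$\sum_{J,m}\|M_{J,m}(H)\|_{\mathrm F}^2\le\|H\|^2.\tag{3}$$
By Step 1, $M_{J,m}(F)$ is a multiple of the identity of order $\binom{|J|}m$. Its squared norm is
$$\pi_{J,m}=\binom{|J|}m(1-q-q\lambda^2)^{n-|J|}\,q^{|J|-m}\,(q\lambda^2)^m.$$
These numbers form a probability distribution. Under it, $m\sim\mathrm{Bin}(n,q\lambda^2)$ and $m':=|J|-m\sim\mathrm{Bin}(n,q)$.

**Step 3: rank.** Let $H(z)=\psi(\Lambda z)$ with $\psi\in C_c^\infty(\mathbb R^r)$, and let $\Lambda_b$ denote the columns of $\Lambda$. Then
$$\Big(\prod_{b\in S}\vartheta_b\mathcal D_b\Big)H=(Q_S(\nabla)\psi)\circ\Lambda,\qquad Q_S(X)=\prod_{b\in S}\vartheta_b(\Lambda_b\cdot X-i\xi_b).$$
Since $T^{1j'}=T^{0j'}\circ\vartheta\mathcal D$, the $(S,S')$ entry of $M_{J,m}(H)$ is the $(J,\emptyset,S')$ coordinate of $V$ applied to this function. Row $S$ is therefore the image of $Q_S$ under a linear map that does not depend on $S$. The polynomial $Q_S$ has $r$ variables and degree at most $m$, so
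$$\operatorname{rank}M_{J,m}(H)\le\binom{m+r}m.$$
The bound extends to every $r$-index function in $L^2(\mu^n)$. Indeed, $C_c^\infty(\mathbb R^r)$ is dense in $L^2$ of the image of $\mu^n$ under $\Lambda$, and an upper bound on rank is preserved under limits.

**Step 4: conclusion.** Apply (3) to $F-R$. The Eckart–Young theorem gives
$$\|F-R\|^2\ge\sum_{J,m}\pi_{J,m}\Big(1-P\prod_{j=1}^m\frac{r+j}{m'+j}\Big)_+,$$
since the product equals $\binom{m+r}m/\binom{|J|}m$.

Take $\kappa=q/8$. By Chernoff's bound, with probability at least $1-2e^{-\kappa\lambda^2n}$ we have both $m\ge q\lambda^2n/2$ and $m'\ge qn/2\ge2r$. On this event every factor of the product is at most $1$, and those with $j\le m'$ are at most $3/4$. The product is then at most $(3/4)^{q\lambda^2n/2}\le e^{-\kappa\lambda^2n}$. This proves the theorem. ∎

### 4.2 Proof of the lower bounds in Theorems 3.4 and 3.6

At frequency $k$, the solution records the phase $k\int g(\alpha)$. Perturbing $\alpha$ on disjoint intervals turns this into a product phase.

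Since $g$ is not affine, we can choose $a_0$, $\gamma>0$ and $\delta\in(0,1)$ such that
$$\gamma\le|g''|\le2\gamma\quad\text{on }[a_0-\delta,a_0+\delta].\tag{4}$$
We take this interval inside $[-1,1]$, and take $\delta$ so small that $\exp(\delta\|g'/g\|_\infty)\le9/8$.

Divide $[0,1/2]$ into $n$ equal intervals $I_b$, and let $\phi_b=\operatorname{dist}(\cdot,\mathbb R\setminus I_b)$. For $z\in[-1,1]^n$ and an integer $k\ge\pi/g(a_0)$, set
$$\alpha_z=a_0+\delta\sum_bz_b\phi_b\in W,\qquad\varphi_b(z_b)=k\int_{I_b}g(a_0+\delta z_b\phi_b).$$
Since $\int\phi_b^2=1/(96n^3)$, condition (4) gives
$$\lambda\le|\varphi_b''|\le2\lambda,\qquad\lambda=\gamma_1k/n^3,\qquad\gamma_1=\gamma\delta^2/96.$$

Let $F=\exp(i\sum_b\varphi_b)$, $t_1=1/2$ and $t_2=1/2+\pi/(2kg(a_0))\le1$. For the parameter $\alpha_z$ we have $A(t_1)=A(t_2)=1$. The terms $m=0$ of (2) at these times are $\operatorname{Re}F(z)$ and $-\operatorname{Im}F(z)$. At each time the other terms total at most $e^{\|\rho\|_\infty}-1\le1/8$.

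Let $\mathcal N$ be an $(N,r)$-model with error $\varepsilon$, and take $u=k^{-1}\cos kx\in U$. The function
$$R(z)=k\,\mathcal N[\alpha_z][u](t_1,0)-ik\,\mathcal N[\alpha_z][u](t_2,0)$$
is a sum of $N$ bounded $r$-index functions on $[-1,1]^n$, and
$$|F-R|\le\tfrac14+2k\varepsilon.$$

Now choose
$$n=\lceil C_1(r+\log N)\rceil,\qquad k=\lceil C_2\,n^{5/2}(\log N)^{1/2}\rceil.$$
Then $\lambda^2n\ge\gamma_1^2C_2^2\log N$. First fix $C_2\ge2$ so large that $k\ge\pi/g(a_0)$ and $(N+2)e^{-\kappa\lambda^2n}\le3/4$ for all $N\ge2$. Then fix $C_1$ so large that $r\le\kappa n$ and $\lambda\le2\gamma_1C_2/\sqrt{C_1}\le1/2$.

Theorem 3.9 gives $\|F-R\|\ge1/2$, so $\varepsilon\ge1/(8k)$. This is the lower bound of Theorem 3.4. The case $r=1$ gives that of Theorem 3.6. ∎

### 4.3 Proof of the upper bounds in Theorems 3.4 and 3.6

Fix an integer $K\ge2$. We aim at error $C/K$. The values of $\alpha\in W$ at the points $j/K$ form a vector in the convex set
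$$\mathcal K=\{\mathbf a\in[-1,1]^{K+1}:|a_{j+1}-a_j|\le1/K\},$$
which we equip with the maximum norm. Let $\alpha_{\mathbf a}\in W$ be the piecewise linear interpolant.

A *probe* is a value of $\alpha_{\mathbf a}$, a value of $\alpha_{\mathbf a}'$, or the mean of $\alpha_{\mathbf a}$ over an interval. Probes are linear in $\mathbf a$, $2K$-Lipschitz, and bounded by $1$ on $\mathcal K$.

Let $Y_{k,t}(\mathbf a)$ be $y_k(t)$ for the speed $g\circ\alpha_{\mathbf a}$. Thus $Y_{0,t}=1$. For $1\le k\le K$, the function $Y_{k,t}$ is bounded by $C$, by Lemma 2.1. It is $CK$-Lipschitz, by Lemma 2.2 with $u=k^{-1}\cos kx$. We write $\Theta(y)=\max\{1-|y|,0\}$.

#### 4.3.1 Two reductions

**Lemma 4.1 (Reduction to Functionals).** *Suppose that each $Y_{k,t}$, for $1\le k\le K$ and $t\in[0,1]$, is within $CK^{-2}$ on $\mathcal K$ of a sum of ReLU networks of width at most $r$ and total size at most $S$, where $S\ge1$. Then some MNO of parameter width $r$ and size $S\,\mathrm{poly}(K)$ has error at most $C/K$. If the networks are single neurons, the same holds for a ReLU MONet.*

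*Proof.* Interpolate $u$ piecewise linearly at $K$ equally spaced points, and take the Jackson mean of degree at most $K$. The result is
$$u^*=\sum_{k=0}^K\big(\beta_k(\mathbf u)\cos kx+\tilde\beta_k(\mathbf u)\sin kx\big)\in U,\qquad\|u-u^*\|_\infty\le C/K.$$
Its coefficients are linear in $\mathbf u$ and bounded by $2$. By Lemma 2.2, $G[\alpha][u](t,x)$ is within $C/K$ of
$$\sum_{j,k=0}^KY_{k,j/K}(\mathbf a)\,\big(\beta_k(\mathbf u)\cos kx+\tilde\beta_k(\mathbf u)\sin kx\big)\,\Theta(Kt-j).$$
The functions $\Theta(Kt-j)$ sum to one, so replacing each $Y$ by its approximation costs $C/K$.

Each function $\Theta(Kt-j)\cos kx$ or $\Theta(Kt-j)\sin kx$ is within $K^{-3}$ of a network with one hidden layer and size $\mathrm{poly}(K)$. To obtain it, approximate the first factor by a trigonometric polynomial, convert products into sums, and interpolate each sinusoid piecewise linearly. These replacements cost another $C/K$.

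Finally, write $\beta=\mathrm{ReLU}(\beta)-\mathrm{ReLU}(-\beta)$ and expand the products. ∎

**Lemma 4.2 (Sampling).** *Let $B\ge1$ and $Y=\int\Phi_\omega\,d\pi(\omega)$ on $\mathcal K$, where $\pi$ is a positive measure of mass at most $B$. Suppose that the $\Phi_\omega$ are real, bounded by $1$, and $L$-Lipschitz with $1\le L\le\mathrm{poly}(K)$. Then $Y$ is within $3K^{-2}$ of a combination of $\mathrm{poly}(KB)$ of the $\Phi_\omega$, with nonnegative coefficients of sum at most $B$.*

*Proof.* Average $M$ independent samples from the normalized measure and multiply by the mass of $\pi$. By Hoeffding's inequality, the error at a given point exceeds $K^{-2}$ with probability at most $2\exp(-M/(2B^2K^4))$.

The set $\mathcal K$ has a net of radius $1/(K^2BL)$ with at most $\exp(CK\log(KB))$ points. For $M=\mathrm{poly}(KB)$, a union bound gives a sample that is accurate on the net. The Lipschitz bound extends the estimate to $\mathcal K$. ∎

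#### 4.3.2 Single neurons

**Proposition 4.3.** *The hypothesis of Lemma 4.1 holds with single neurons and $S=\exp(CK^{1/3})$. If $g$ is affine, it holds with single neurons and $S=\mathrm{poly}(K)$.*

*Proof.* **Step 1: a Fourier norm.** Let $\|H\|_{\mathcal A}$ be the infimum of those $B$ for which $H$ is a uniform limit on $\mathcal K$ of finite sums $\sum_jw_je^{i\xi_j\cdot\mathbf a}$ with $\sum_j|w_j|\le B$. This norm is submultiplicative. Its balls are closed and convex in $C(\mathcal K)$, so the triangle inequality applies to series and integrals. In particular, $\|e^H\|_{\mathcal A}\le e^{\|H\|_{\mathcal A}}$.

If $\psi$ is $L$-Lipschitz and supported in $[-3,3]$, then $\int|\hat\psi|\le CL$ by Cauchy–Schwarz and Plancherel. Hence
$$\|\psi\circ\ell\|_{\mathcal A}\le CL\quad\text{for every real affine }\ell.\tag{5}$$
Each of $A(t)$ and $\rho(s)$ is a product of two fixed Lipschitz functions of a probe, so their norms are at most $C$. By (2),
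$$\|Y_{k,t}\|_{\mathcal A}\le C\sup_\chi\|\mathcal E_\chi\|_{\mathcal A},\qquad\mathcal E_\chi(\mathbf a)=\exp\Big(ik\int_0^1\chi\,g(\alpha_{\mathbf a})\Big),$$
where $\chi$ ranges over step functions with $|\chi|\le1$. If $g$ is affine, the phase is affine in $\mathbf a$, and $\|Y_{k,t}\|_{\mathcal A}\le C$.

**Step 2: localization for general $g$.** Let $n=\lceil K^{1/3}\rceil$ and $I_b=[(b-1)/n,b/n]$. The functions
$$\Pi_{\mathbf j}(\mathbf a)=\prod_{b=1}^n\Theta\big(n\alpha_{\mathbf a}(b/n)-j_b\big),\qquad\mathbf j\in\{-n,\dots,n\}^n,$$
sum to one on $\mathcal K$. Such a function vanishes on $\mathcal K$ unless $|j_{b+1}-j_b|\le2$ for all $b$. This leaves at most $(2n+1)5^{n-1}$ terms.

Where $\Pi_{\mathbf j}\ne0$, we have $|n\alpha_{\mathbf a}-j_b|\le2$ on $I_b$. For $|y|\le2$ and $|j+y|\le n$, define
$$R_j(y)=n^2\Big[g\Big(\frac{j+y}n\Big)-g\Big(\frac jn\Big)-g'\Big(\frac jn\Big)\frac yn\Big].$$
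Since $R_j(0)=0$ and $|R_j'|\le2\|g''\|_\infty$, it extends to a $C$-Lipschitz function supported in $[-3,3]$. For a real affine function $\ell$ depending on $\mathbf j$ and $\chi$,
$$\Pi_{\mathbf j}\mathcal E_\chi=\Pi_{\mathbf j}\,e^{i\ell}\exp\Big(\frac{ik}{n^2}\sum_b\int_{I_b}\chi(s)\,R_{j_b}(n\alpha_{\mathbf a}(s)-j_b)\,ds\Big).$$
By (5), this has norm at most $C^ne^{CK/n^2}\le e^{Cn}$. Summing over $\mathbf j$ gives $\|Y_{k,t}\|_{\mathcal A}\le\exp(CK^{1/3})$.

**Step 3: conversion to neurons.** Let $B=1+\|Y_{k,t}\|_{\mathcal A}$. Approximate $Y_{k,t}$ within $K^{-2}$ by $\sum_jw_j\cos(\xi_j\cdot\mathbf a+\beta_j)$, where $w_j\ge0$ and $\sum_jw_j\le B$.

To damp large frequencies, replace $\mathbf a$ by $(1-K^{-3})\mathbf a+K^{-3}\mathbf z$ and average over $\mathbf z$ uniform in $[-\frac1{2K},\frac1{2K}]^{K+1}\subset\mathcal K$. The argument stays in $\mathcal K$, and $Y_{k,t}$ changes by at most $CK^{-2}$. The $j$-th cosine acquires a product of sinc factors, of modulus at most $\min\{1,2K^4/|\xi_j|_\infty\}$. It thus becomes $\psi_j(\mathbf e_j\cdot\mathbf a)$, where $|\mathbf e_j|_1=1$ and $\psi_j$ is bounded by $1$ and $4K^5$-Lipschitz.

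Apply Lemma 4.2. Then interpolate each selected $\psi_j$ piecewise linearly on $[-1,1]$, with accuracy $K^{-2}/B$. The result is a sum of ReLU neurons of total size $\mathrm{poly}(KB)$. ∎

#### 4.3.3 Wider parameter networks

A network of width about $n$ can read the means of $\alpha$ on $n$ intervals. We estimate the rest of the phase by sampling points in these intervals. This produces a weight that is quadratic, rather than linear, in the local error.

**Proposition 4.4.** *For every integer $n$ with $K^{1/3}\le n\le K$, the hypothesis of Lemma 4.1 holds with $r\le Cn$ and $S=\mathrm{poly}(K)\exp(CK^2/n^5)$.*

*Proof.* A *cell* is a function $\psi(\ell_1,\ell_2)$ of two probes, where $\psi$ is a $CK^2$-Lipschitz map from $[-1,1]^2$ to the closed unit disc. It suffices to check the bound $|\psi|\le1$ on $\mathcal K$, because we may compose with the projection onto the disc. In particular, $A(t)/C$ and $\rho(s)/C$ are cells.

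**Step 1: one interval.** Let $I$ have length at most $1/n$, and let $\bar a$ be the mean of $\alpha_{\mathbf a}$ on $I$. For $s\in I$, set
$$X_s=k|I|\,\big[g(\alpha_{\mathbf a}(s))-g(\bar a)-g'(\bar a)(\alpha_{\mathbf a}(s)-\bar a)\big].$$
On $\mathcal K$ we have
$$|X_s|\le\lambda:=(1+\|g''\|_\infty)K/n^3\le C.$$
As a function of its two probes, $X_s$ is $(CK/n)$-Lipschitz. Hence $X_s/\lambda$, $(1\pm iX_s)/\sqrt{1+\lambda^2}$ and $e^{\pm ik|I|g(\bar a)}$ are cells.

The linear term in $X_s$ has mean zero over $I$. If $\tilde s_1,\tilde s_2,\dots$ are independent and uniform on $I$, it follows that
$$e^{\pm ik\int_Ic}=e^{\pm ik|I|g(\bar a)}\;\mathbb E\Big[(1\pm iX_{\tilde s_1})+\sum_{j\ge2}\frac{(\pm i)^j}{j!}X_{\tilde s_1}\cdots X_{\tilde s_j}\Big].$$
The $j$-th term is $w_j$ times an average of products of $j+1$ cells, where $w_1=\sqrt{1+\lambda^2}$ and $w_j=\lambda^j/j!$ for $j\ge2$. These weights satisfy
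$$\sum_jw_j\le1+C\lambda^2,\qquad\sum_jw_je^{j+1}\le C.\tag{6}$$

**Step 2: the full series.** Discard the terms of (2) with $m>n$, at a cost of at most $Ce^{-n}$. For each remaining $\mathbf s$, cut $[0,t]$ at $s_1,\dots,s_m$ and at the multiples of $1/n$. This gives at most $2n$ intervals, and $\chi_{\mathbf s}$ is constant on each.

Multiply the expansions from Step 1. By (6), the total weight is at most $e^{C\lambda^2n}$. The products with more than $C_3n$ cells have total weight at most $e^{-C_3n}C^{2n}$, which is at most $e^{-n}$ for large $C_3$. Discard them too.

The factor $A(t)\rho(s_1)\cdots\rho(s_m)$ is $C^{m+1}$ times a product of $m+1$ cells, and $|\Delta_m(t)|\le1/m!$. Consequently $Y_{k,t}$ is within $Ce^{-n}\le CK^{-2}$ of an integral $\int\operatorname{Re}\Phi_\omega\,d\pi$. Each $\Phi_\omega$ is a product of at most $Cn$ cells, hence is $\mathrm{poly}(K)$-Lipschitz, and $\pi$ has mass at most
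$$B=C\exp(CK^2/n^5).$$
Lemma 4.2 reduces the integral to $\mathrm{poly}(KB)$ products.

**Step 3: realization.** Consider a product of $n'\le Cn$ cells, and let $\eta=K^{-2}/(Bn')$. The first hidden layer stores its $2n'$ probes, shifted to be nonnegative. Later layers copy them.

A running product $z\in\mathbb C$ is updated by $(z,\ell_1,\ell_2)\mapsto z\psi(\ell_1,\ell_2)$. The real and imaginary parts of this map are $L$-Lipschitz on $[-2,2]^2\times[-1,1]^2$, with $L=CK^2$. Any such function $f$ is within $\eta$ of
$$\max_j\big(f(y_j)-L|y-y_j|_1\big)$$
for a grid of $O((L/\eta)^4)$ points $y_j$. A running maximum computes this with $O(1)$ layers per grid point and $O(1)$ extra neurons per layer.

Since $|\psi|\le1$, errors are not amplified. Their total is at most $2n'\eta=2K^{-2}/B$, which also keeps $z$ in $[-2,2]^2$. Each network has width at most $Cn$ and size $\mathrm{poly}(KB)$. Summing the networks with their coefficients proves the proposition. ∎

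#### 4.3.4 Choice of the parameters

We may assume that $N$ is large, since the zero network handles bounded $N$.

Lemma 4.1 and Proposition 4.3 give error $C/K$ at size $\exp(CK^{1/3})$. Hence
$$E(N,1)+E_{\mathrm{ReLU}}(N)\le C(\log N)^{-3}.\tag{7}$$
For affine $g$, they give error $C/K$ at size $CK^D$, with $D$ absolute. This completes the proof of Theorem 3.6, for any $\theta\le1/D$.

Lemma 4.1 and Proposition 4.4 give error $C/K$ at parameter width $C_4n$ and size $CK^D\exp(C_5K^2/n^5)$, after enlarging $D$. We may assume $C_4,C_5\ge1$.

If $r\le2C_4\log N$, the upper bound of Theorem 3.4 follows from (7). Otherwise, take
$$n=\lfloor r/C_4\rfloor\ge\log N,\qquad K=\Big\lfloor n^{5/2}\Big(\frac{\log N}{3C_5}\Big)^{1/2}\Big\rfloor.$$
For large $N$ we have $n\le K\le n^3\le r^3$, so the size is at most $Cr^{3D}N^{1/3}$. This is at most $N$ when $r\le N^\theta$ and $\theta=1/(9D)$. The error is at most $C/K\le Cr^{-5/2}(\log N)^{-1/2}$, which proves Theorem 3.4. ∎

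### 4.4 Proof of Theorem 3.8

Let $\mathcal V\subset L^2(\nu)$ be the complex span of the $l_p$. By Parseval's identity in $x$, it suffices to show that
$$\int_{1/2}^1\operatorname{dist}^2_{L^2(\nu)}(y_k(t),\mathcal V)\,dt\ge C^{-1}\qquad\text{for all }k\ge K.\tag{8}$$
Enlarging the constant in $K$ lets us assume that $k$ is large. The standard facts about Gaussian measures used below are in [18].

**Step 1: oscillatory terms.** In every term of (2) with $m\ge1$, the variable $s_1$ enters the integrand through $\rho(s_1)\exp(\pm2ik\int_0^{s_1}c)$. After the change of variable $s_1\mapsto\int_0^{s_1}c$, the Riemann–Lebesgue lemma shows that this term tends to zero as $k\to\infty$.

By O.2, the series (2) and the factor $A$ are dominated by $\exp(C\|\alpha'\|_\infty)$. This has all moments, by Fernique's theorem. Dominated convergence gives
$$y_k(t)-A(t)\cos\Big(k\int_0^tc\Big)\to0\quad\text{in }L^2(\nu\times dt).\tag{9}$$
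With $\beta(t)=k\int_{1/2}^tc$, the same argument gives
$$\mathbb E\Big|\int_{1/2}^1A^2e^{2i\beta}\,dt\Big|\to0.\tag{10}$$
Neither limit depends on the model.

**Step 2: independent perturbations.** Divide $[1/4,1/2]$ into $n$ equal intervals $I_b$. Fix a nonzero $\phi\in C_c^\infty(0,1)$, and let $\phi_b$ be the translate of $n^{1/2-d}\phi(4n\,\cdot)$ supported in $I_b$.

By M.1, we can scale $\phi$, independently of $n$, so that the Cameron–Martin Gram matrix of the $\phi_b$ is at most the identity. The component of $\alpha$ in their span is independent of the remainder. Its coefficients have the inverse Gram matrix as covariance, and this is at least the identity. We may therefore realize
$$\alpha=\bar\alpha+\sum_bz_b\phi_b,$$
with $z$ standard Gaussian and independent of $\bar\alpha$.

Choose $a_0,\gamma,\delta$ satisfying (4). Let $\mathcal O_n$ be the event that $|\bar\alpha-a_0|\le\delta/2$ on $[1/4,1/2]$. The set of $\alpha$ with $|\alpha-a_0|<\delta/4$ on this interval is open and meets the Cameron–Martin space, so it has positive measure. Also, $\|\alpha-\bar\alpha\|_\infty\to0$ in probability as $n\to\infty$. Hence $\mathbb P(\mathcal O_n)\ge C^{-1}$ for large $n$.

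On $\mathcal O_n$, and for large $n$, the phases $\varphi_b(z_b)=k\int_{I_b}g(\bar\alpha+z_b\phi_b)$ satisfy
$$\lambda\le|\varphi_b''|\le2\lambda\ \text{ on }[-1,1],\qquad\lambda=k\gamma\|\phi_b\|_{L^2}^2=\gamma_2kn^{-2d},$$
with a constant $\gamma_2>0$. Let $n$ be the least integer with $n\ge r/\kappa$ and $\lambda\le1/2$. Then $n$ is large when $k$ is, and
$$\lambda^2n\ge C^{-1}\min\{k^2r^{1-4d},\,k^{1/(2d)}\}.$$
If the constant in $K$ is large enough, then $(P+2)e^{-\kappa\lambda^2n}\le1/2$ for all $k\ge K$.

**Step 3: conditioning.** Let $\mu$ be the standard Gaussian measure. For almost every $\bar\alpha$ in $\mathcal O_n$, the maps $z\mapsto l_p(\alpha)$ are real $r$-index functions in $L^2(\mu^n)$. Let $\Pi$ be the orthogonal projection onto the complement of their span, and let $F=\exp(ik\int_0^{1/2}c)$. Up to a constant phase, $F=\exp(i\sum_b\varphi_b)$. Theorem 3.9 gives $\|\Pi F\|^2\ge1/2$.

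For $t\ge1/2$, neither $A(t)$ nor $\beta(t)$ depends on $z$. Since $\Pi$ commutes with complex conjugation,
$$\|\Pi\operatorname{Re}(e^{i\beta}F)\|^2=\tfrac12\|\Pi F\|^2+\tfrac12\operatorname{Re}\Big(e^{2i\beta}\int(\Pi F)^2\,d\mu^n\Big).$$
The last integral has modulus at most $1$ and does not depend on $t$. Multiplying by $A^2$ and integrating over $t$ and $\bar\alpha$, we obtain
$$\int_{1/2}^1\operatorname{dist}^2\Big(A\cos\Big(k\int_0^tc\Big),\mathcal V\Big)dt\ge\frac14\,\mathbb E\Big[\mathbf 1_{\mathcal O_n}\int_{1/2}^1A^2\,dt\Big]-\frac12\,\mathbb E\Big|\int_{1/2}^1A^2e^{2i\beta}\,dt\Big|.$$
The first term is at least $C^{-1}$, because $\mathbb P(\mathcal O_n)\ge C^{-1}$ and $\int_{1/2}^1A^2$ is a positive random variable whose law does not depend on $n$. Now (9) and (10) give (8). ∎

## 5 Conclusion

For the wave equation with a non-affine speed law, the rate of MONet, and of MNO with parameter networks of bounded width, can be improved to $(\log N)^{-3}$ and no further. Wider parameter networks improve the rate according to the exact law of Theorem 3.4. Algebraic convergence also follows from a second hidden layer, or from giving the network the speed itself as input.

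Three questions remain open. We have not optimized the exponent $\theta$ in the algebraic regime. We have not proved an upper bound matching Theorem 3.8. Our analysis also does not cover speeds that vanish or depend on space.
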